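# APPROACHABILITY FROM AN INCOMPLETE RECORD OF PLAY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Blackwell [3] gave a geometric condition under which a player in a repeated game with vector payoffs can force the average payoff toward a closed set. Katz [9] asked how the class of such sets varies with what the player is told. He showed that Blackwell's condition remains sufficient for a player who knows all the past moves of his opponent and none of his own. Such a player recomputes his earlier intentions from the record at every stage. The present paper examines how complete that record must be. It is shown that every approachable closed set survives if each entry is missing with frequency $o(1/\log^2 n)$, and that independent erasures at rate $c/\log n$ already make the class smaller.

Let $G=\|g(i,j)\|$ be an $r\times s$ matrix of points in Euclidean space, with convex hull $C_G$. Let $P$ and $Q$ be the sets of mixed moves of players I and II, and extend $g$ bilinearly. As in [9], a strategy for player II is a sequence of points of $Q$, from which his moves $j_1,j_2,\dots$ are drawn independently.

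An *erasure scheme* is a sequence of random sets $E_n\subseteq\{1,\dots,n-1\}$ with known laws, independent of one another and of the players' lotteries. The sets may be deterministic. At stage $n$ player I is shown $(j_1,\dots,j_{n-1})$ with the entries in $E_n$ left blank. He retains nothing from one stage to the next, so a strategy $f$ is a sequence of maps $f_n$ from displayed records to $P$. A closed set $S\subseteq C_G$ is *approachable* with $f$ if, against every strategy of II, the distance from the average payoff to $S$ tends to zero with probability one. The *complete record*, $E_n=\emptyset$, is the case treated in [9, § 3].

Against a fixed sequence $j$ the moves of player I are independent, with laws $p_n(j)$ depending only on $j_1,\dots,j_{n-1}$. Put
$$\bar g_n(j)=\frac1n\sum_{m\le n}g(p_m(j),j_m).$$
By the Strong Law of Large Numbers and Fubini's theorem, $f$ approaches $S$ if and only if
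$$d(\bar g_n(j),S)\to0\quad\text{for every sequence } j. \tag{1}$$
In particular no scheme enlarges the class of approachable sets. A scheme will be called *harmless* if it leaves this class unchanged for every $G$.

If (1) holds and $\delta>0$, the closed sets $\{j: d(\bar g_n(j),S)\le\delta \text{ for all } n\ge T\}$ cover the sequence space. Baire's theorem therefore gives a finite word $\xi$ and a number $T$ such that
$$d(\bar g_n(j),S)\le\delta\quad\text{whenever } n\ge T \text{ and } j \text{ begins with } \xi. \tag{2}$$

In § 2 a scheme is shown to be harmless if each entry is erased at an expected fraction $o(1/\log^2N)$ of the stages between $N$ and $2N$, uniformly over the entries. The erasures within a stage may be arbitrarily dependent. In § 3 one set is constructed which ceases to be approachable if every move is eventually forgotten, if a positive fraction of the record is erased, or if entries are erased independently at rate $c/\log n$. Section 4 treats independent unmarked errors at a nonincreasing rate, which are harmless exactly when the rate is $o(1/n)$. For independent erasures a factor $\log n$ separates the two bounds, and the exact critical rate is not determined here.

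The sets approachable under full information were characterized by Hou [7] and Spinat [14]. General signals were treated by Perchet [12] for convex sets and by Perchet and Quincampoix [13] for closed sets, in both cases with perfect recall. Lehrer and Solan [10] showed that with bounded recall one can approach just the closed sets containing a convex approachable set. Gatmiry and Schneider [5] studied regret, which is a convex objective, when each decision may use only a prescribed set of stages.

The difficulty with a nonconvex set is one of agreement. Player I must make discontinuous choices, and stages that see different parts of the record must nearly all choose alike. Rounding the observed frequencies does not achieve this, since player II can place them on a rounding boundary.

**2. Few erasures.** Erasure probabilities of order $o(1/n)$ are clearly harmless, because the record is then usually intact. The theorem of this section allows almost $n/\log^2n$ entries to be missing at every stage. Put
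$$\eta(N)=\max_m\ \frac1N\sum_{N<n\le2N}\Pr\{m\in E_n\}.$$

THEOREM 1. *If $\eta(N)\log^2N\to0$, the erasure scheme is harmless.*

Three lemmas are needed. The first is the theorem of Hou and Spinat. A proof is included because the present definition does not require uniform convergence. Let $\Delta$ be the diameter of $C_G$.

LEMMA 1. *If $S$ is approachable, there are a nonempty closed set $S_0\subseteq S$ and a map $p:C_G\to P$ such that, for $x\in C_G$, $q\in Q$ and $0\le\alpha\le1$,*
$$d^2\big((1-\alpha)x+\alpha g(p(x),q),S_0\big)\le(1-\alpha)^2d^2(x,S_0)+\alpha^2\Delta^2. \tag{3}$$

*Proof.* Apply (2) with $\delta=1/l$ to get $\xi_l$ and $T_l$, taking $T_l$ larger than $l$ and than the length of $\xi_l$. Let $V_l$ be the set of all averages $\bar g_n(j)$ covered by (2). Let $S_0$ be the set of limits of points of $V_l$ along subsequences $l\to\infty$. This is a nonempty closed subset of $S$.

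Let $x^*$ be a point of $S_0$ nearest to $x$. Expanding a square shows that (3) holds for any $p$ with $(x-x^*,\,g(p,j)-x^*)\le0$ for all $j$. Suppose there is no such $p$. By compactness there is $c>0$ such that every $p$ has a reply $j$ making this product at least $c$.

Take averages $\bar g_n(j)\in V_l$ tending to $x^*$, and prolong each of these plays by $\lfloor\theta n\rfloor$ such replies. The new averages still lie in $V_l$. Hence $S_0$ contains a point $(1-\alpha)x^*+\alpha x'$ with $\alpha=\theta/(1+\theta)$, $x'\in C_G$ and $(x-x^*,x'-x^*)\ge c$. Its squared distance from $x$ is at most $|x-x^*|^2-2\alpha c+\alpha^2\Delta^2$. For small $\theta$ this contradicts the choice of $x^*$. ∎

The main step is to define approximate frequencies which can be recovered *exactly* from a damaged record. They come from samples of logarithmic size, fixed in advance and valid for all records, as in Ajtai's approximate counting [1]. A sample will be accepted unless another sample contradicts it. Each outcome will lead to fresh samples, so that few outcomes are compatible with any one damaged record.

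Choose a nondecreasing sequence $b_a$, $a\ge1$, of powers of two such that
$$b_a\to\infty,\qquad b_a\le a^{1/4},\qquad a^2b_a^6\,\eta(2^a)\to0. \tag{4}$$
Divide the *epoch* $(2^a,2^{a+1}]$ into $b=b_a$ equal blocks, and number all the blocks consecutively $B_1,B_2,\dots$. The first two stages are ignored. There are at most $ab$ blocks up to the end of epoch $a$. Distances between probability vectors are taken in $\ell^1$, and constants in this section depend only on $G$.

For a block in epoch $a$ put $M=s2^{a+2}$. Choose an integer $w=O(ab^2)$, nondecreasing in $a$, so that
$$\beta:=2^{s+1}e^{-w/(2b^2)}\le\frac1{4e(M+1)^2}.$$
Fix a rule rounding each point of $Q$, with error at most $1/b$, to a point of $Q$ whose coordinates are multiples of $1/(sb)$. The rule has at most $K=(sb+1)^s$ values.

A *sample* from a block is a list of $w$ of its positions, repetitions allowed. The *transcript* $\tau_k$ of a sequence $j$ is defined inductively, with $\tau_0$ empty. To each possible value of $\tau_{k-1}$ attach a separate infinite rooted tree. Every node $v$ of this tree has $M$ ordered children and carries a sample from $B_k$. Let $\pi_v(j)\in Q$ be the frequency vector of $j$ on that sample.

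Start at the root of the tree attached to $\tau_{k-1}$. At a node $v$, examine the children $v'$ in order, and move to the first one for which
$$\|\pi_{v'}(j)-\pi_v(j)\|>4/b. \tag{5}$$
If there is none, stop. Let $q_k$ be the rounded value of $\pi_v(j)$ at the final node $v$, and put $\tau_k=(\tau_{k-1},v,q_k)$.

A record with blanks is called *legible* if at most a fraction $1/b_a$ of each block is blank, where $a$ is the epoch of that block.

LEMMA 2. *The samples can be chosen so that the following hold for every block $B_k$, with $a,b,M,K$ referring to its epoch.*

(a) *For every $j$ the walk visits at most $M^2+1$ nodes, and $q_k$ is within $6/b$ of the frequency vector of $j$ on $B_k$.*

(b) *The completions of any legible record of $B_1,\dots,B_k$ have at most $(3K)^kM^2$ different transcripts. The logarithm of this number is $O(ab^2)$.*

*Proof.* Suppose the earlier samples have been chosen. Draw all positions of all samples from $B_k$ independently and uniformly. Fix a legible record $\omega$ of the first $k$ blocks. Let its completions have $R$ different transcripts $\tau_{k-1}$, and consider the corresponding $R$ trees.

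Regard the blank as an additional symbol. Call a node *bad* if the frequency vectors of $\omega$ on its sample and on $B_k$ differ by more than $1/b$, and *good* otherwise. The nodes are bad independently. Hoeffding's inequality, applied to each subset of the $s+1$ symbols, shows that each is bad with probability at most $\beta$.

Let $\mu$ be the vector of frequencies of the $s$ nonblank symbols of $\omega$ on $B_k$. If $v$ is good, then $\|\pi_v(j)-\mu\|\le2/b$ for every completion $j$. Thus (5) never holds between two good nodes. Call the roots *live*, and call a child of a live node live if it or its parent is bad. The walk of every completion stays on live nodes.

Inspect the roots and then, breadth first, the children of the nodes found to be live. A live node is a root, a bad node, or a child of a bad node. So while at most $X$ bad nodes have been found, there are at most $R+(M+1)X$ live nodes, and at most $M+1$ times that many nodes have been inspected. Take
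$$X=\lceil R/(M+1)\rceil+M-1.$$
If $X$ bad nodes are ever found, they occur among the first $2(M+1)^2X$ nodes inspected. This has probability at most
$$\binom{2(M+1)^2X}{X}\beta^X\le\big(2e(M+1)^2\beta\big)^X\le2^{-M}.$$
The number of records $\omega$ is at most $(s+1)^{2^{a+1}}<2^M$. The samples can therefore be fixed so that this event occurs for no legible $\omega$. The number of live nodes is then at most
$$R+(M+1)(X-1)\le2R+M^2-1.$$

If $\omega$ has no blanks, then $R=1$ and $X=M$. The walk therefore stops at one of at most $M^2+1$ live nodes, and the final node has a good child. That child's frequency vector is within $1/b$ of the true one and within $4/b$ of its parent's. Rounding adds $1/b$, and (a) follows.

In general the completions of $\omega$ have at most $K(2R+M^2)$ transcripts $\tau_k$. Since $K$ and $M$ do not decrease from block to block, (b) follows by induction and the inequality $k\le ab$. ∎

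The next lemma recovers the transcript. It combines the halving rule (see [11]) with a symmetry argument of the kind used in [6].

LEMMA 3. *Let $B_1,\dots,B_k$ lie in epochs not later than $a$, and put $b=b_a$. Let $E$ be a random set of known law with $\Pr\{m\in E\}\le\rho$ for all $m$. There is a randomized rule which, for every $j$, obtains $\tau_k$ from the record with $E$ erased, except with probability at most*
$$O(a^2b^5\rho)+ab\,e^{-\sqrt a/(6b)}.$$

*Proof.* One may assume $0<2b\rho\le1$. Put $\nu=\lfloor1/(2b\rho)\rfloor$. Let $E^1=E$, and draw independent copies $E^2,\dots,E^\nu$. Call a set *heavy* if it covers more than a fraction $a^{-1/2}$ of one of the $k$ blocks. Let $U$ be the union of those $E^l$ which are not heavy.

By Markov's inequality, $E$ is heavy with probability at most $a^{3/2}b\rho$. The fraction of a given block covered by $U$ is bounded by a sum of independent variables in $[0,a^{-1/2}]$ with total mean at most $1/(2b)$. By Chernoff's inequality it exceeds $1/b$ with probability at most $e^{-\sqrt a/(6b)}$. Outside these events, $U$ contains $E$, and erasing $U$ leaves a legible record. The rule then forms the list of transcripts of all completions of that record.

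A transcript is computed by a sequence of *questions*, namely the comparisons (5) and the roundings. Each question involves at most $2w$ positions and is determined by the preceding answers. Conversely, a transcript determines all the answers.

The rule goes through the questions in order. If a question involves no position of $E$, it is answered from the record. Otherwise it receives the most frequent answer among those members of the list which agree with all answers so far, ties being broken in a fixed way. If no member remains, or in the exceptional events above, the output is arbitrary.

Fix $j$ and consider its true sequence of questions. Call one of them *surprising* if the most frequent answer is wrong. The true answer to a surprising question eliminates at least half of the remaining list, and the true transcript is never eliminated. By Lemma 2(b) there are $O(ab^2)$ surprising questions. They depend only on $j$ and $U$, and the rule succeeds if $E$ meets none of them.

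Let $Z$ be the largest number of the sets $E^l$ meeting a single true question. By Lemma 2(a) there are $e^{O(a)}$ true questions. For each, the number of sets meeting it is binomial with mean at most $2w\rho\nu\le w$. Hence
$$\mathbf E Z\le\log\mathbf E e^{Z}\le O(a)+(e-1)w=O(ab^2).$$
Thus, on the event that erasing $U$ leaves a legible record, the expected number of sets $E^l$ meeting a surprising question is $O(a^2b^4)$. But $U$ is a symmetric function of $E^1,\dots,E^\nu$. So the probability that this event occurs and $E^1$ is one of those sets is $O(a^2b^4/\nu)=O(a^2b^5\rho)$. ∎

*Proof of Theorem 1.* Let $S$ be approachable with the complete record, and take $S_0$ and $p$ from Lemma 1. Put $L_k=|B_k|$, $T_k=L_1+\dots+L_k$ and $\alpha_k=L_k/T_k$, so that $\alpha_k\to0$. Fix $x_0\in C_G$ and define
$$x_k=(1-\alpha_k)x_{k-1}+\alpha_k\,g(p(x_{k-1}),q_k).$$
Thus $x_k$ is a function of $\tau_k$. Multiplying (3) by $T_k^2$ and summing gives
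$$d^2(x_k,S_0)\le\Delta^2T_k^{-2}\sum_{l\le k}L_l^2\to0 .$$

Let $B_k$ lie in epoch $a$. Apply Lemma 3 to the law of $E_n$ with $n$ uniform in $B_k$. For this law one may take $\rho=b_a\eta(2^a)$. At each stage of $B_k$ player I uses the resulting rule to guess $\tau_{k-1}$, and plays the corresponding $p(x_{k-1})$. The rule's lotteries are fresh at each stage and are absorbed in $f_n$.

By (4), the probability of a wrong guess, averaged over $B_k$, tends to zero uniformly in $j$. Together with Lemma 2(a) this gives
$$\frac1{L_k}\sum_{n\in B_k}g(p_n(j),j_n)=g(p(x_{k-1}),q_k)+o(1).$$
Hence $\bar g_n(j)-x_k\to0$ at the ends of the blocks. Within a block the average moves by $O(\alpha_k)$, so (1) holds. ∎

**3. Many erasures.** One game serves for all the negative results. Player II has six moves: *east, west, north, south, pause* and *ask*. The payoff is a point $(z,u,\zeta,y)\in\mathbf C\times\mathbf R\times\mathbf C\times\mathbf R$. The coordinate $z$ is the unit step in the direction named, and is $0$ for the last two moves. The coordinate $u$ is $1$ for *ask* and $0$ otherwise.

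A pure move of player I assigns to each of the six columns a value of $(\operatorname{Re}\zeta,\operatorname{Im}\zeta,y)$ in $\{-1,1\}^3$. By mixing he can prescribe any expected value in $[-1,1]^3$ separately for each column.

Let $\Gamma$ be the closed cone
$$u\ge0,\qquad \zeta^2=z|z|,\qquad y=\operatorname{median}(-u,\operatorname{Re}\zeta,u),$$
and put $S^*=\Gamma\cap C_G$. The solutions $\zeta$ will be called the *roots* of $z$. They are negatives of one another and have modulus $|z|$.

Along any segment a root can be continued so that it moves no faster than $z$, since its modulus is that of $z$ and its argument changes half as fast. At the origin either continuation may be taken. With the complete record player I can therefore keep the sum of his expected payoffs exactly in $\Gamma$. So $S^*$ is approachable with the complete record.

For any strategy write $n\bar g_n=(z_n,u_n,\zeta_n,y_n)$. If this point is within $t$ of $\Gamma$, then $\zeta_n$ is within $2t$ of a root of $z_n$, and $y_n$ is within $2t$ of $\operatorname{median}(-u_n,\operatorname{Re}\zeta_n,u_n)$. Also $\zeta_n$ moves by at most $\sqrt2$ in one stage. Hence:

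(C) *While $|z_n|\ge10$ and $d(n\bar g_n,\Gamma)\le|z_n|/10$, the root nearest to $\zeta_n$ changes by continuation.*

For $\gamma>0$, call two intervals $D,D'\subseteq\{1,\dots,N\}$ *admissible* if they have a common length $L\ge\gamma N$, at least $2L$ stages precede $D$, and $D'$ follows $D$ with at least $2L$ stages between them. For $x\in\{0,1\}^D$ let $|x|$ be the number of ones.

LEMMA 4. *Let $f$ approach $S^*$, and let $0<\gamma<1/2$ and $\varepsilon>0$. For all large $N$ and all admissible $D,D'$ there is a function $F:\{0,1\}^D\to\{0,1\}$ with*
$$F(x)=0\ \text{ if } |x|\le(\tfrac12-\gamma)L,\qquad F(x)=1\ \text{ if } |x|\ge(\tfrac12+\gamma)L,$$
*and there is a choice of II's moves outside $D$, with the following property. If II writes any $x$ on $D$, using north for $1$ and south for $0$, then a fixed bit of I's move at a uniformly chosen stage of $D'$ equals $F(x)$ with probability at least $1-\varepsilon$.*

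*Proof.* Apply (2) with a small $\delta\le\gamma^2/10$. Take $N$ so large that $T\le L$ and $\xi$ has length at most $\delta N$. Player II begins with $\xi$ and then takes $L$ steps west. He writes $x$ on $D$ and then takes $2L$ steps east. He asks throughout $D'$ and pauses at all other stages.

Apart from a translation by at most $\delta N$, the point $z_n$ moves vertically from $-L$ to the height $2|x|-L$, and then horizontally to real part $L$. If this height has absolute value at least $2\gamma L$, then (C) applies from the end of the westward run onward. The nearest root at that moment does not depend on $x$. Continuing it above the origin and below the origin leads to roots whose real parts have opposite signs.

For every $x$, the point $z_n$ is constant from the end of the eastward run through $D'$. Its roots then have real parts of absolute value at least $\operatorname{Re}z_n\ge L-\delta N$. By (C) the sign $\sigma(x)$ of the real part of the nearest root is constant during this time. Put $F=(1\pm\sigma)/2$, choosing the sign so that $F$ has the stated values.

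Just before $D'$ one has $y_n=O(\delta N)$, and at its end $y_n=\sigma(x)L+O(\delta N)$. Each of the $L$ increments is the expectation of a sign chosen by player I. At a uniformly chosen stage of $D'$ this sign therefore differs from $\sigma(x)$ with probability $O(\delta/\gamma)$, which is less than $\varepsilon$ for small $\delta$. ∎

THEOREM 2. *The set $S^*$ is not approachable under an erasure scheme satisfying either of the following conditions.*

(a) $\Pr\{m\in E_n\}\to1$ *as $n\to\infty$, for every $m$.*

(b) $\limsup_N N^{-2}\sum_{n\le N}\mathbf E|E_n|>0$.

Part (a) shows that old moves cannot be discarded, however late this is done and however little they weigh in the average.

*Proof.* Suppose $f$ approaches $S^*$.

(a) Apply (2) with $\delta=1/50$ and take $L$ large. Consider two sequences, each consisting of $\xi$, then $L$ steps west, then $L$ vertical steps, and then east forever. The vertical steps go north in one and south in the other. After the westward run $|z_n|\ge n/5$, so (C) applies forever. Thus $\operatorname{Re}\zeta_n/n$ is eventually above $1/2$ for one sequence and below $-1/2$ for the other.

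But the sequences differ in finitely many places, and all of these are erased with probability tending to one. The difference of their averages $\bar g_n$ therefore tends to zero, a contradiction.

(b) Suppose the sum exceeds $cN^2$ for infinitely many $N$. Cut $\{1,\dots,N\}$ into $k$ intervals of equal length $L$ and a remainder shorter than $k$. Fix $\gamma<\min(c/10,1/(2k))$. Only $O(N^2/k)$ pairs $m<n$ lie in no admissible pair of these intervals. So if $k$ is a large constant, some admissible pair $D,D'$ has average erasure probability at least $c/2$.

Let $D_0$ consist of the positions in $D$ which are erased with probability at least $c/4$ at a uniformly chosen stage of $D'$. Then $|D_0|\ge cL/4$. Apply Lemma 4 with $\varepsilon<c/8$. Fill $D\setminus D_0$ as evenly as possible with zeros and ones, and change the entries in $D_0$ from zeros to ones, one at a time. At some step $F$ changes.

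The two strings concerned look the same whenever the changed position is erased. Their error probabilities therefore sum to at least $c/4>2\varepsilon$, a contradiction. ∎

THEOREM 3. *Suppose that at stage $n$ the entries are erased independently with probability $\eta_n$, where $\eta_n$ is nonincreasing. If $\limsup\eta_n\log n>0$, then $S^*$ is not approachable.*

The *influence* of a variable on a Boolean function is the probability, at a uniformly chosen point, that changing the variable changes the function. The proof uses Friedgut's theorem [4], which rests on the method of Kahn, Kalai and Linial [8]. The form needed is this: there is an absolute constant $C$ such that a Boolean function whose influences sum to at most $I$, where $I\ge1$, agrees with probability at least $31/32$ with a Boolean function of at most $e^{CI}$ variables.

*Proof.* Suppose $S^*$ is approachable. There are $c>0$ and arbitrarily large $N$ with $\eta_N\ge\rho:=c/\log N$. Put $L=\lfloor N/6\rfloor$, and let $D,D'$ be the third and sixth intervals of length $L$. Apply Lemma 4 with $\gamma=1/20$ and a fixed $\varepsilon\le1/4$.

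A higher erasure rate can be simulated from a lower one. Hence some randomized rule computes $F(x)$, for every $x$, with error probability at most $\varepsilon$ after independent erasures at rate $\rho$.

Consider an edge of the cube, in direction $m$, on which $F$ changes. Given that $m$ is erased, the rule behaves alike at the two endpoints. Charge the edge to an endpoint at which the conditional error probability is at least $1/2$.

Fix $x$. The centered and normalized indicators of the events "$m$ is erased" are orthonormal. If the edge in direction $m$ is charged to $x$, the corresponding function has inner product at least $(1/2-\varepsilon)\sqrt\rho\ge\sqrt\rho/4$ with the indicator of error. By Bessel's inequality,
$$\text{the number of such directions is at most } 16\varepsilon/\rho. \tag{6}$$
Put $\kappa=\max(1,16\varepsilon/\rho)$. Counting edges shows that on every subcube the influences of $F$ sum to at most $2\kappa$. Choose $\varepsilon$, depending on $c$, so small that for large $N$
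$$30\kappa e^{2C\kappa}\le L/20. \tag{7}$$

Fix $\lceil L/5\rceil$ variables at $0$. Since $F$ vanishes for $|x|\le0.45L$, its mean on this subcube is at most $1/8$ when $L$ is large. Now alternate the following two operations, the first of which assumes that at least $L/6$ variables are free.

(i) Fix a free variable of least influence at $1$, and repeat this $\lfloor L/(48\kappa)\rfloor$ times. Each step raises the mean by at most half that influence, hence by at most $6\kappa/L$. The mean stays at most $1/4$.

(ii) Take the approximating function $\varphi$ of Friedgut's theorem. Then $\Pr\{\varphi=0\}\ge1/2$ and $\Pr\{F=1,\varphi=0\}\le1/32$. So the variables of $\varphi$, at most $e^{2C\kappa}$ in number, can be fixed so as to bring the mean below $1/8$ again.

Stop when (i) has fixed $\lceil0.55L\rceil$ variables. This takes at most $30\kappa$ rounds. By (7), operation (ii) fixes at most $L/20$ variables in all, so at least $L/6$ do remain free throughout. On the final subcube the mean of $F$ is at most $1/4$. But there $|x|\ge0.55L$, so $F$ is identically $1$. This contradiction completes the proof. ∎

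The gap between Theorems 1 and 3 has the same size as that between the coalition bounds of [8] and of Ajtai and Linial [2] for collective coin flipping. No formal connection is claimed.

Nonconvexity is essential in Theorem 3. A convex approachable set $S$ survives independent erasures at any fixed rate less than one, as the following argument shows.

For such a set the separation inequality in the proof of Lemma 1 holds with $S$ in place of $S_0$ [3]. Since the nearest point is continuous in $x$, a partition of unity gives a continuous $p(x)$ satisfying that inequality up to $\varepsilon$. Used over $k$ equal blocks, it brings the average of this run within $(\varepsilon+\Delta^2/k)^{1/2}$ of $S$. Each mixed move is a continuous function of the frequencies in the earlier blocks of the run, and these can be estimated from the unerased entries when the blocks are long. Now concatenate such runs, letting $\varepsilon\to0$ and $k\to\infty$ so slowly that each run is negligible compared with the past. Convexity gives (1).

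**4. Unmarked errors.** The proof of Theorem 1 depends on player I's knowing which entries are missing. Suppose instead that at stage $n$ each entry is replaced with probability $\eta_n$ by a uniformly chosen move, and that no mark is left. The replacements are independent across entries and stages. Statements (1) and (2) and Lemma 4 remain valid with the same proofs, and *harmless* has the same meaning as before.

THEOREM 4. *If $\eta_n$ is nonincreasing, these errors are harmless if and only if $n\eta_n\to0$.*

*Proof.* If $n\eta_n\to0$, the displayed record is correct with probability tending to one. A strategy for the complete record, applied to the displayed one, therefore still satisfies (1).

Conversely, suppose that $S^*$ is approachable and that $\eta_N\ge\rho:=c/N$ for arbitrarily large $N$. Take $D,D'$ and $F$ as in the proof of Theorem 3. A higher error rate can be simulated from a lower one, so some rule computes $F$ with error probability at most $\varepsilon\le1/4$ after replacements at rate $\rho$.

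Let $x$ have the fewest ones among the strings with $F(x)=1$. Then $|x|>0.45L$. Changing any one of its ones, say at $m$, gives a string $x'$ with $F(x')=0$.

Let $A_m$ be the event that entry $m$ is displayed as south. Given $A_m$, the rule behaves alike for $x$ and $x'$. For $x'$ this event has probability at least $1/2$, so the conditional probability of the answer $0$ is at least $1-2\varepsilon\ge1/2$.

For $x$, the events $A_m$ are thus independent, each has probability $\rho/6$, and each gives conditional error probability at least $1/2$. The argument for (6) yields
$$0.45L\le96\varepsilon/\rho=96\varepsilon N/c .$$
This is false for small $\varepsilon$, and the proof is complete. ∎
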